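# Tight regret bounds for learning linear quality scores in auctions with many ads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning of a linear quality score in a generalized second price auction with $M$ ads, $L$ slots and $d$ features. As in the auction model of He, Chen, Wang and Liu, bids are fixed and known, each ad has one unknown click-through rate, and clicks are independent. They proved a regret bound of order $T^{2/3}(\ln T)^{1/3}$ and left lower bounds open. For $M\ge\max\{2,L^3\}$ and $T\ge ML^2$, we determine the minimax regret of the hardest auction up to absolute constants. It is $\Theta(\sqrt{MT\ln(2L)})$ for $d=2,3$, and $\Theta(\sqrt{MT\min\{L,d\ln M\}})$ for $d\ge4$. The lower bounds hold when the learner may use every nonnegative weight vector. They use features of both signs for $d\le4$, and only positive features for $d\ge5$.

**Keywords:** Armed bandit problem; Minimax regret; Generalized second price auction; Shallow cuttings

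## 1. Introduction

A search engine that runs a generalized second price (GSP) auction ranks ads by bid times quality score. The quality score determines both which ads appear and what their clicks cost. The best score depends on click-through rates, and these can be learned only by displaying the ads.

He, Chen, Wang and Liu [1] formulated this task as an armed bandit problem with shared information (AB-SI). An arm is a quality score function, and arms that produce the same ranked list share their observations. For continuous arm spaces, their UCB-SI2 algorithm has regret of order $T^{2/3}(\ln T)^{1/3}$. The bound also depends on a pseudo dimension, the number of lists and the revenue gaps between lists. They asked whether there is a matching lower bound.

We determine how far the guarantee can be improved in the model of their Sections 2 and 5: linear scores, fixed bids, one click-through rate per ad, and independent clicks. For $M\ge\max\{2,L^3\}$ and $T\ge ML^2$, the worst-case minimax regret has order

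$$
\sqrt{MT\ln(2L)}\quad(d=2,3),\qquad\qquad \sqrt{MT\min\{L,\,d\ln M\}}\quad(d\ge4).
$$

The rate changes between three and four features. With three features, $L$ slots cost only a factor $\sqrt{\ln(2L)}$ more than one slot, however many ads compete. With four features and $M\ge e^L$, they cost a factor $\sqrt L$, as much as if every ranking were allowed. For fixed $d$, the two rates separate when $L$ grows and $M$ is superpolynomial in $L$.

The upper bounds share information among different lists. For $d\le4$, the lower bounds hide a code in the second prices, using features of both signs. For $d\ge5$, they hide lines in grids of ads with random click-through rates. This second construction uses positive features and does not rely on second pricing.

### 1.1. Related work

The related studies fall into two groups. The first concerns shared information and auctions. Chen, He and Zhang [2] found the minimax regret $\Theta(\sqrt{T\sum_k\ln(m_k+1)})$ for unrelated finite clusters of sizes $m_k$. Our Lemma 5 follows their strategy of hiding a mixture of alternatives in one cluster. In [3,4], square-root regret bounds are proved for single-slot pay-per-click auctions.

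The second group concerns combinatorial semi-bandits, where an action is a set of $L$ out of $M$ items. Regret $O(\sqrt{MLT})$ is always attainable [5]. This order is necessary for some action sets with correlated items [6], and for independent clicks when all rankings are allowed [7]. The closest upper bound is due to Wagenmaker, Katz-Samuels and Jamieson [8]. For independent noise and a family $\mathcal X$ of sets, they use experimental design to obtain $\sqrt{MT\ln|\mathcal X|}$ up to logarithmic factors.

Parts (a) and (c) of our Theorem 2 are versions of the bounds in [8] and [5] for continuously varying prices, with no extra logarithms. They use confidence levels in the style of MOSS [9], which was adapted to semi-bandits in [10]. Our main contributions are part (b) and the lower bounds. To our knowledge, the exact dependence on $M$, $L$ and $d$ was not known.

We also borrow from geometry and statistics. Optimal $\epsilon$-nets for halfspaces change order between dimensions three and four [11,12], which suggested looking for a threshold here. We use shallow cuttings [13] and the standard lifting of point–line incidences to five dimensions (see [14]). We compare mixtures by the second moment method, as in [15]. That a noisy random codeword resembles pure noise is Wyner's soft covering idea [16]. Adaptive search for a planted object was studied for cliques in [17].

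## 2. Motivations

There are $M>L$ ads. Ad $i$ has a known bid $b_i\in(0,1]$ and known features $x_i\in\mathbb R^d$. As in [1], the arm space is

$$\Omega=\{w\in\mathbb R^d: w\ge0,\ \|w\|=1\}.$$

Arm $w$ gives ad $i$ the score $s_i(w)=b_i\langle w,x_i\rangle$. Ads are ranked by decreasing score, with ties going to the smaller index. Let $S(w)$ be the first $L$ ads, which are displayed, and let $S^+(w)$ be the first $L+1$.

We require all ads in $S^+(w)$ to have positive scores for every $w\in\Omega$. This is automatic for positive features. An *auction* is a choice of bids and features that meets this requirement.

If displayed ad $i$ is followed by ad $i'$, its price per click is the smallest bid that keeps its position:

$$p_i(w)=b_i\,s_{i'}(w)/s_i(w)\in(0,1].$$

Put $p_i(w)=0$ for the other ads. (The displayed formula in [1] has $b_{i'}$ in place of $b_i$. Our proofs cover both versions.) Rescaling $w$ changes neither ranks nor prices, so we normalize it as convenient.

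Each impression of ad $i$ is clicked independently with unknown probability $\mu_i$. The expected revenue is $R(w)=\langle p(w),\mu\rangle$.

UCB-SI estimates each ranked list separately. However, there are only $M$ unknown parameters, and an impression is informative about every list containing that ad. This suggests grouping arms by the ads they involve.

## 3. A framework for sharing information across rankings

### 3.1. Minimax regret and covers

At round $t$, the algorithm pulls $w_t$ and observes the clicks on $S(w_t)$. With $R^*=\sup_{w\in\Omega}R(w)$, define

$$
\mathrm{Regret}=TR^*-E\sum_{t=1}^TR(w_t),\qquad 
\mathcal R(M,L,d,T)=\sup_{\text{auctions}}\ \inf_{\text{algorithms}}\ \sup_{\mu\in[0,1]^M}\mathrm{Regret}.
$$

Algorithms may be randomized and know $T$. We do not restrict their computation. All implied constants below are absolute, and $[n]=\{1,\dots,n\}$.

A *$(G,u)$-cover* consists of sets $U_1,\dots,U_G$ of at most $u$ ads each, such that every $S^+(w)$ lies in one of them. Group $g$ is $\Omega_g=\{w:S^+(w)\subseteq U_g\}$, and empty groups are discarded. The set of all ads is a $(1,M)$-cover.

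### 3.2. The algorithms

Given parameters $G,u,D$ and a budget $B$, define

$$
\ell^*=\max\Big\{0,\Big\lfloor\log_4\frac{B}{Gu}\Big\rfloor\Big\},\qquad 
\eta_\ell=10\cdot2^{-\ell}\sqrt{D+2|\ell-\ell^*|}.\tag{1}
$$

The first algorithm chooses groups optimistically and eliminates arms within them.

**Algorithm 1.** Require a $(G,u)$-cover. Use (1) with $B=T$ and $D=d\ln(2u)$.

1. Give each group the active set $A_g=\Omega_g$ and the index $I_g=\infty$.
2. Select a group $g$ of largest index. Let $\ell\ge0$ be the number of phases it has completed.
3. Run phase $\ell$: pull the arms of $A_g$ specified in Lemma 1. Let $\hat R(w)=\langle p(w),\hat\mu\rangle$, where $\hat\mu$ contains the empirical click rates of this phase.
4. Put $v=\sup_{A_g}\hat R$. Set $I_g=v+\eta_\ell$, and keep the arms of $A_g$ with $\hat R(w)\ge v-4\eta_\ell$.
5. Return to step 2, stopping after $T$ pulls.

The second algorithm is better when there are few slots.

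**Algorithm 2.** Use (1) with $G=M$, $u=D=1$ and $B=LT$.

1. An ad that has never been displayed has index $I_i=1$.
2. If its number of impressions lies in $[4^\ell,4^{\ell+1})$, its index is the click rate of its first $4^\ell$ impressions plus $\eta_\ell$.
3. In each round, pull an arm that maximizes $\langle p(w),I\rangle$ to within $1/T$.

## 4. Regret analysis

**Theorem 1 (Minimax regret).** *Let $L\ge1$, $M\ge\max\{2,L^3\}$ and $T\ge ML^2$. Then*

$$
\mathcal R(M,L,d,T)=
\begin{cases}
\Theta\big(\sqrt{MT\ln(2L)}\big),& d=2,3,\\[2pt]
\Theta\big(\sqrt{MT\min\{L,d\ln M\}}\big),& d\ge4.
\end{cases}
$$

Since $ML\le\sqrt{MT}$ in this range, the theorem follows from Theorems 2–4 below. We use the standard fact that $H$ linear forms on $\mathbb R^d$ have at most $(2H+1)^d$ sign patterns, counting zero as a sign.

### 4.1. Upper bounds

**Theorem 2 (Upper bounds).** *For every auction with $d\ge2$, every $\mu$ and every $T\ge M$:*

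*(a) Algorithm 1 with the $(1,M)$-cover has regret $O(\sqrt{MTd\ln M}+ML)$.*

*(b) If $d\le3$, Algorithm 1 with a suitable cover has regret $O(\sqrt{MT\ln(2L)}+ML)$.*

*(c) Algorithm 2 has regret $O(\sqrt{MLT})$.*

The proof uses three lemmas. They estimate revenues within a group, sum the errors over phases, and construct the cover.

**Lemma 1.** *Let $\emptyset\ne A\subseteq\Omega_g$, $\ell\ge0$ and $D=d\ln(2u)$. There is a fixed sequence of at most $2u4^\ell$ pulls from $A$ after which $Z=\sup_A|\hat R-R|$ satisfies*

$$P\big(Z>10\cdot2^{-\ell}\sqrt{D+z}\big)\le e^{-z}\qquad\text{for all }z\ge0.\tag{2}$$

**Proof.** Let $U=\bigcup_{w\in A}S(w)$. Maximize $\sum_{i\in U}\ln q_i$ over the convex hull of the indicator vectors of the sets $S(w)$, $w\in A$. First-order optimality gives $\sum_{i\in S(w)}1/q_i\le|U|\le u$ for all $w\in A$.

The indicator vectors lie in a hyperplane. By Carathéodory's theorem, $q$ is a convex combination of at most $u$ of them. For a set with coefficient $\alpha$, pull a corresponding arm $\lceil\alpha u4^\ell\rceil$ times. This takes at most $2u4^\ell$ pulls, and the impression counts satisfy $\sum_{i\in S(w)}1/n_i\le4^{-\ell}$. For a vector $v$ supported on one such set, Hoeffding's inequality gives

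$$P\big(|\langle v,\hat\mu-\mu\rangle|>2^{-\ell}\|v\|_\infty\sqrt y\big)\le2e^{-y}.\tag{3}$$

We now use chaining. For $j\ge0$, partition $A$ by the signs of the forms $s_{i'}-t2^{-j}s_i$, where $i,i'\in U_g$ and $t\in[2^j]$. These partitions are nested. Partition $j$ has at most $(3u^22^j)^d\le e^{(j+2)D}$ classes. Within a class, the first $L+1$ ads and their order are fixed, and each price varies by at most $2^{-j}$.

Fix a representative of every class. Let $p^j$ be the price vector of the representative of $w$ in partition $j$. Then

$$p(w)=p^0+\sum_{j\ge1}(p^j-p^{j-1}).$$

Term $j$ takes at most $e^{(j+2)D}$ values. Each is supported on a displayed set and has sup norm at most $2^{1-j}$. Apply (3) to all of them with $y=(j+2)(D+1)+z$, which is at most $2(j+2)(D+z)$. The total failure probability is at most $2e^{-z}\sum_{j\ge0}e^{-j-2}\le e^{-z}$. Finally, $\sum_{j\ge0}2^{1-j}\sqrt{2(j+2)}\le10$. □

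**Lemma 2.** *Let $B\ge Gu$ and $D\ge1$. Suppose that $Z_{g,\ell}$ satisfies (2) for each $g\in[G]$ and $\ell\ge0$, and put $X_{g,\ell}=(Z_{g,\ell}-\eta_\ell)_+$. Let $N_{g,\ell}\in[0,8u4^\ell]$ be arbitrary random counts with total at most $B$. Then, for each fixed $g_0$,*

$$
B\,E\sum_\ell X_{g_0,\ell}+E\sum_{g,\ell}N_{g,\ell}(\eta_\ell+X_{g,\ell})=O(\sqrt{GuDB}).
$$

**Proof.** By (2) and subadditivity of the square root,

$$P(X_{g,\ell}>10\cdot2^{-\ell}\sqrt y)\le e^{-2|\ell-\ell^*|-y}.$$

Hence $EX_{g,\ell}\le10\cdot2^{-\ell}e^{-2|\ell-\ell^*|}$. Summing gives $\sum_\ell EX_{g,\ell}=O(2^{-\ell^*})$ and $\sum_\ell4^\ell EX_{g,\ell}=O(2^{\ell^*})$. Also,

$$\sum_{\ell\le\ell^*}4^\ell\eta_\ell=O(2^{\ell^*}\sqrt D),\qquad \max_{\ell>\ell^*}\eta_\ell=O(2^{-\ell^*}\sqrt D).$$

Bound the terms $N_{g,\ell}\eta_\ell$ with $\ell>\ell^*$ using the total count $B$. Elsewhere use $N_{g,\ell}\le8u4^\ell$. The result is $O\big(\sqrt D\,(B2^{-\ell^*}+Gu2^{\ell^*})\big)=O(\sqrt{GuDB})$. □

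**Lemma 3.** *If $d\le3$, there is a cover with $G=O(M/L)$ and $u=O(L)$.*

**Proof.** We use Matoušek's shallow cutting lemma [13] in the following form. Take $M$ planes in general position in $\mathbb R^3$ and $1\le k\le M$. The points with at most $k$ planes strictly above them can be covered by $O(M/k)$ possibly unbounded simplices, the interior of each meeting $O(k)$ planes.

By repeating a feature, assume $d=3$. Normalize $w_1+w_2+w_3=1$, so the graph of each score is a plane over $(w_1,w_2)$. Choose one witness $w$ for each of the finitely many sets $S^+$. Lower plane $i$ by a tiny constant times $i$, and then perturb the planes slightly into general position. The ranking at each witness is now strict and unchanged.

For each set $S^+$, an open set of points therefore has exactly the planes of $S^+$ above it. Apply the cutting lemma with $k=L+1$. One of these points lies in the interior of a simplex.

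For each simplex obtained in this way, take the planes that meet its interior or lie above its whole interior. There are $O(L)$ of the first kind and at most $L+1$ of the second. Together they contain every set $S^+$ assigned to that simplex. □

**Proof of Theorem 2.** Consider Algorithm 1. We show that

$$\mathrm{Regret}\le O(\sqrt{GuDT})+2GuL,\tag{4}$$

which gives (a) and, with Lemma 3, (b). The bound is trivial if $T<Gu$, so assume $T\ge Gu$.

Imagine that all phases of every group are run in advance on independent clicks. Let $Z_{g,\ell}$ be the error of phase $\ell$, and define $X_{g,\ell}$ as in Lemma 2. Let $V_{g,\ell}$ be the supremum of $R$ over the active set at the start of that phase.

If $Z_{g,\ell}<2\eta_\ell$, all active arms with revenue sufficiently close to $V_{g,\ell}$ survive. Otherwise, the nearly best empirical arms survive, so the supremum falls by at most $2Z_{g,\ell}\le4X_{g,\ell}$. In both cases $V_{g,\ell+1}\ge V_{g,\ell}-4X_{g,\ell}$.

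The index after phase $\ell$ is at least $V_{g,\ell}-X_{g,\ell}$. Choose $g_0$ with $V_{g_0,0}=R^*$. Its index is always at least $R^*-4\sum_jX_{g_0,j}$, and so is the index of any selected group.

An arm that survives phase $\ell$ of group $g$ has revenue at least $I_g-6\eta_\ell-X_{g,\ell}$. Thus each pull in phase $\ell+1$ has regret at most

$$4\sum_jX_{g_0,j}+6\eta_\ell+X_{g,\ell}.$$

That phase has at most $8u4^\ell$ pulls. The phases numbered zero cost at most $2GuL$ in total. Lemma 2 now gives (4).

For Algorithm 2, let $Z_{i,\ell}$ be the absolute error of the click rate over the first $4^\ell$ impressions of ad $i$. By Hoeffding's inequality, it satisfies (2) with $D=1$. For any fixed arm $w$,

$$R(w)-R(w_t)\le\frac1T+\sum_{i\in S(w)}(\mu_i-I_i)_++\sum_{i\in S(w_t)}(I_i-\mu_i)_+.$$

A term of the first sum is at most $\sum_\ell X_{i,\ell}$. A term of the second is at most $1$ at the first impression of ad $i$. Afterwards it is at most $2\eta_\ell+X_{i,\ell}$, and level $\ell$ lasts for $3\cdot4^\ell$ impressions. Lemma 2 with $B=LT$ bounds the expected total by $1+M+O(\sqrt{MLT})$. Taking the supremum over $w$ proves (c). □

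### 4.2. Lower bounds for at most four features

**Theorem 3 (Lower bounds from second prices).** *Let $M\ge\max\{2,L^3\}$ and $d\in\{2,3,4\}$. There is an auction, with features allowed to have either sign, with the following property. For every $T\ge M$ and every algorithm, some $\mu$ gives regret $\Omega(\sqrt{MT\ln(2L)})$ if $d\le3$, and $\Omega(\sqrt{MT\min\{L,\ln M\}})$ if $d=4$.*

In all our lower bounds, every bid is $1$, so an ad is specified by a linear score function. A *blank* ad has click-through rate zero. Blank ads get the largest indices and hence lose ties to other ads. A *wall* consists of at least $L+1$ blank ads with the same score function. An ad strictly below a wall cannot belong to $S^+(w)$.

The first lemma proves both Theorem 3 and Theorem 4 when $L$ is bounded.

**Lemma 4.** *For $d\ge2$ and $M\ge\max\{2,L^3\}$, some auction with features in $(0,1)^d$ forces regret $\Omega(\sqrt{MT})$ for all $T\ge M$.*

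**Proof.** By repeating a feature, it suffices to take $d=2$. Give $L-1$ blank ads the features $(3/4,3/4)$. Place the other $M'=M-L+1\ge\max\{2,M/2\}$ ads at distinct points of the open positive quarter circle of radius $1/2$.

Exactly one of these $M'$ ads is displayed in each round. Each can be displayed at a price arbitrarily close to $1$, by approaching a tie with a neighbor. Thus $R^*=\max_i\mu_i$, and the regret is at least that of an $M'$-armed Bernoulli bandit. The minimax regret of that problem is $\Omega(\sqrt{M'T})$ for $T\ge M'\ge2$ [18]. □

From now on, $L$ exceeds a sufficiently large absolute constant. We use two building blocks. For an integer $i$, put $h(i,-1)=3i$ and $h(i,+1)=3i+1$.

- A *ladder* on a linear form $\lambda$ has an ad with score $2^h\lambda$ at each *height* $h=2,\dots,3m+1$. The ad at height $h(i,e)$, for $i\in[m]$ and $e=\pm1$, is the *paying ad* $(i,e)$. The others are blank. The ladder also has an *anchor*, a second ad at height $2$ with click-through rate $1$.
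- A *comb* on a linear form $\lambda'$, with signs $(e_i)$, consists of blank ads with scores $2^{h(i,e_i)}\lambda'$.

A comb ad *lifts* the paying ad at height $h$ if its score lies in $(2^{h-1}\lambda,2^h\lambda]$. Lifting can raise that ad's price from $1/2$ to at most $1$. When $\lambda,\lambda'>0$, a comb lifts the paying ads found at its own heights shifted by $\lceil\log_2(\lambda'/\lambda)\rceil$.

For a list $\mathcal C$ of $N$ vectors in $\{\pm1\}^m$, draw $c,c'$ independently and uniformly from it, and put

$$\Phi(\theta)=E\prod_{i=1}^m(1+\theta c_ic_i')=\sum_{A\subseteq[m]}\theta^{|A|}\Big(E\prod_{i\in A}c_i\Big)^2.$$

This is nondecreasing for $\theta\ge0$. Call $\mathcal C$ *spread* if $\Phi(\frac{\ln N}{2m})\le1+N^{-1/2}$.

Suppose that $\mathcal C$ is random and that the coordinatewise product of any two different entries is uniform on $\{\pm1\}^m$. Then the mean of $\Phi(\theta)$ is at most $1+e^{\theta m}/N$, so some realization is spread.

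**Lemma 5.** *Suppose an auction consists of $K\ge32$ ladders, together with combs and walls, and satisfies the following conditions.*

*(i) There is a family $\mathcal J$ of at most $e^{m/8}/16$ subsets of $[m]\times\{\pm1\}$, each of size at most $m$. Every $S^+(w)$ meets at most one ladder, and the paying ads of that ladder lifted by comb ads in $S^+(w)$ all lie in one member of $\mathcal J$.*

*(ii) There is a spread list $\mathcal C$ of size $N$, with $4096\le N\le e^m$. For each ladder and each $c\in\mathcal C$, some arm displays the whole ladder. It charges $1$ to the anchor and to the ads $(i,c_i)$, and $1/2$ to the other paying ads.*

*Then, for $T\ge K$, every algorithm has regret $\Omega(\sqrt{mKT\ln N})$ for some $\mu$.*

**Proof.** Put $n=\lceil8T/K\rceil\le9T/K$, $\theta=\frac{\ln N}{2m}$ and $\varepsilon=\sqrt{\theta/(32n)}<1/4$. Each ladder receives a vector $\sigma\in\{\pm1\}^m$, and its ad $(i,e)$ has click-through rate $1/2+\varepsilon e\sigma_i$.

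*Revenue.* A paying ad with price above $1/2$ is followed either by a comb ad that lifts it or by a wall ad. The second case occurs at most once, because only blank ads follow the first wall ad within $S^+(w)$. When it occurs, the wall's score exceeds $4\lambda$, so the anchor is not displayed. This loses revenue $1$ and gains at most $1/2$. Consequently, for some $J\in\mathcal J$,

$$R(w)\le1+\frac{3m}4+\frac\varepsilon2\sum_{(i,e)\in J}e\sigma_i,\tag{5}$$

where $\sigma$ belongs to the displayed ladder. An arm that displays no paying ad earns at most $1$. The arm in (ii) earns exactly $1+3m/4+\varepsilon\langle c,\sigma\rangle/2$.

*Two priors.* Let $\nu_1$ be uniform on $\mathcal C$. Let $\nu_0$ be uniform on $\{\pm1\}^m$, conditioned on the sum in (5) being at most $m/2$ for every $J\in\mathcal J$. By Hoeffding's inequality, the excluded event has probability at most $|\mathcal J|e^{-m/8}\le1/16$.

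Consider the table of the first $n$ click outcomes of every paying ad in one ladder. Let $Q_\pm$ be the laws of the $2n$ outcomes of pair $i$ when $\sigma_i=\pm1$. Relative to $Q=(Q_++Q_-)/2$, their densities are $1\pm\psi$, where $E_Q\psi=0$ and

$$E_Q\psi^2\le\sum\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2\le \mathrm{KL}(Q_+\|Q_-)\le32n\varepsilon^2=\theta.$$

The chi-square divergence of the table under $\nu_1$ from the table under the uniform prior is therefore $\Phi(E_Q\psi^2)-1\le1/64$. Their total variation distance is at most $1/16$. So the tables under $\nu_0$ and $\nu_1$ are within total variation distance $1/8$.

*Hiding a ladder.* Under $P_0$, draw all ladders independently from $\nu_0$. Under $P_k$, draw ladder $k$ from $\nu_1$ instead. Let $T_k$ count the rounds that display a paying ad of ladder $k$.

Since $\sum_kT_k\le T$, some $k$ has $P_0(T_k>n)\le1/8$. This event depends on ladder $k$ only through its table, so $P_k(T_k>n)\le1/4$. Under $P_k$, every round not counted by $T_k$ has regret at least $\varepsilon m/4$, by (5). As $n\le T/2$, the average regret is at least

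$$\frac34\cdot\frac T2\cdot\frac{\varepsilon m}4=\Omega(\sqrt{mKT\ln N}).\qquad\square$$

**Proof of Theorem 3.** Put $K=\lfloor M/(4L)\rfloor$. For the value of $m$ chosen below, let $\Gamma=2^{6m+1}$ and

$$\lambda_j=(4\Gamma)^j(w_2-jw_1),\qquad j\ge1.$$

These forms have two properties for $w\ge0$.

- **(F1)** If $\lambda_j>0$, then $\lambda_i>0$ for all $i<j$. If also $\lambda_{j+1}\ge0$, then $\lambda_j>\Gamma\lambda_i$ for all $i<j$.
- **(F2)** For $j\ge2$ and $1\le\rho\le\Gamma$, some $(w_1,w_2)\ge0$ gives $\lambda_j=1$, $\lambda_{j-1}=1/\rho$, and $\lambda_i<1/\Gamma$ for every other $i$.

For (F1), note that $w_2\ge(j+1)w_1$ implies $w_2-iw_1\le2^{j-i}(w_2-jw_1)$. For (F2), let $w_2/w_1$ increase from $j$ to $j+1$. The ratio $\lambda_j/\lambda_{j-1}$ moves continuously from $0$ to a value above $\Gamma$. Stop at $\rho$ and rescale. Later forms are then nonpositive, and (F1) bounds the earlier ones.

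Both constructions below leave at least $L+1$ ads unused. These form one more wall, whose score is a tiny positive multiple of $\sum_iw_i$. This wall ensures the positivity requirement of Section 2. We make its score less than $1$ at the finitely many weight vectors used for condition (ii).

*Two or three features.* Let $m=\lfloor(L-1)/5\rfloor$. For a uniform sign sequence $e_1,\dots,e_{2m}$, consider the $N=m+1$ windows $(e_{t+1},\dots,e_{t+m})$, $0\le t\le m$. The product of two different windows is uniform, because each successive coordinate involves a new sign. Fix a sequence whose windows are spread.

For each $k\in[K]$, create a wall of $L+1$ ads with score $\lambda_{3k-2}$, a comb on $\lambda_{3k-1}$ with signs $e_1,\dots,e_{2m}$, and a ladder on $\lambda_{3k}$. This uses at most $K(2L+1)$ ads.

To check (i), let $k$ be the largest index with $\lambda_{3k-1}>0$. If there is none, no ladder or comb meets $S^+(w)$. Otherwise, (F1) shows that wall $k$ is strictly above all earlier ladders and combs. All later ones have nonpositive scores. So only ladder $k$ and comb $k$ can meet $S^+(w)$.

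Any $m+1$ comb heights span a distance of at least $3m-1$, while the paying heights span $3m-2$. Hence at most $m$ ads are lifted. At most $9m$ shifts lift anything, and $9m\le e^{m/8}/16$.

For (ii), apply (F2) with $j=3k$ and $\rho=2^{3t}$. Comb ad $i+t$ then ties with paying ad $(i,e_{i+t})$. Only ads of ladder $k$ and comb $k$ have scores of at least $4$, and there are at most $5m+1\le L$ of them. The whole ladder is therefore displayed at the required prices. Since $mK=\Omega(M)$, Lemma 5 gives $\Omega(\sqrt{MT\ln L})$.

*Four features.* Let

$$N=\big\lfloor\min\{M/L,\ e^{L/200}\}\big\rfloor,\qquad m=2\lfloor L/10\rfloor.$$

Then $N\ge L^2\ge48m$ and $m\ge32\ln N$. Fix a spread list $c^1,\dots,c^N$, obtained from independent uniform vectors. Define $\lambda_j'$ like $\lambda_j$, using $(w_3,w_4)$.

For each $k\in[K]$, create a wall of $L+1$ ads with score $\lambda_{2k-1}$ and a ladder on $\lambda_{2k}$. For each $l\in[N]$, create a comb on $\lambda'_{2l-1}$ with signs $(c_i^l)_{i\le m/2}$, and a comb on $\lambda'_{2l}$ with signs $(c_i^l)_{i>m/2}$. This uses at most $2LK+Nm\le0.7M$ ads.

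To check (i), take the largest $k$ with $\lambda_{2k}>0$, if there is one. As before, (F1) shows that only ladder $k$ can meet $S^+(w)$. A comb on $\lambda'_j$ can lift one of its ads only if

$$2^{-3m}<\lambda_j'/\lambda_{2k}<2^{3m}.$$

If three combs $j_1<j_2<j_3$ did so, (F1) would give $\lambda'_{j_2}>\Gamma\lambda'_{j_1}$, a contradiction. So at most two combs contribute, and they lift at most $m$ ads. Choosing these combs and their shifts gives at most $(12Nm)^2\le N^4/16\le e^{m/8}/16$ sets.

For (ii), apply (F2) with $\rho=1$ to each pair of coordinates separately, so that $\lambda_{2k}=\lambda'_{2l-1}=\lambda'_{2l}=1$. Exactly $4m+1\le L$ ads have scores of at least $4$, and their prices are those required for $c^l$.

Finally, $\ln N=\Omega(\min\{L,\ln M\})$ because $M\ge L^3$. Lemma 5 completes the proof. □

The two constructions show what the fourth feature adds. In the first, a ladder has one price pattern for each shift of its own comb. In the second, two coordinates select the ladder and two others independently select the combs.

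### 4.3. Lower bound for five or more features

**Theorem 4 (Lower bound with positive features).** *Let $d\ge5$ and $M\ge\max\{2,L^3\}$. There is an auction with features in $(0,1)^d$ with the following property. For every $T\ge M$ and every algorithm, some $\mu$ gives regret*

$$\Omega\big(\sqrt{MT\min\{L,d\ln M\}}\big).$$

*The same holds if GSP prices are replaced by a payment of $1$ per click.*

By Lemma 4 we may again take $L$ large. Put

$$m_0=\min\{\lfloor L/100\rfloor,\lfloor\log_4M\rfloor\},\qquad m=100m_0,\qquad q=2m2^{m_0}.$$

Then $m_0$ is large and $4L\le q\le2m\sqrt M$. A *line* in the grid $[m]\times[q]$ is a set $\{(i,ai+c):i\in[m]\}$ with $a\in[2^{m_0}]$ and $c\in[q/2]$.

Give each grid point $z$ a sign $\sigma_z$. *Planting* means choosing a uniformly random line and resetting its signs to $+1$. A sample from $z$ is an independent Bernoulli variable with mean $1/2+\varepsilon\sigma_z$. The following lemma shows that random background signs conceal the line even from adaptive sampling.

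**Lemma 6.** *Let $\delta=10^{-9}$, $n\ge1$, $n_1=\lceil2n/(\delta mq)\rceil$ and $\varepsilon=\delta/\sqrt{32n_1}$. Consider a test that adaptively takes at most $n$ samples. For sufficiently large $m_0$, its acceptance probabilities under uniform signs, with and without planting, differ by at most $1/64$.*

**Proof.** We first replace the test by a procedure that reads signs exactly. By Pinsker's inequality, the two possible laws of the first $n_1$ samples at a point are within total variation distance $\sqrt{8n_1}\,\varepsilon=\delta/2$. Both are therefore mixtures that give weight $1-\delta/2$ to a common law. So these samples can be simulated by reading the sign only with probability $\delta/2$.

If the test requests more than $n_1$ samples at a point, read its sign. This happens at no more than $n/n_1\le\delta mq/2$ points. Hence the set $Q$ of points read satisfies $E|Q|\le\delta mq$.

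Let $P$ be the law of the procedure's transcript under uniform signs. For a line $f$, let $P_f$ be its law when the first $m_0$ points read on $f$ have sign $+1$ and all other answers are uniform. The likelihood ratio is

$$W_f=dP_f/dP=\prod(1+\sigma_z),$$

with the product over those at most $m_0$ points.

Put $I=|f\cap f'|$. We claim that

$$E_P[W_fW_{f'}]\le2^{\min\{I,m_0\}}.$$

If $f=f'$, this follows from $W_f\le2^{m_0}$ and $E_PW_f=1$. Otherwise $I\le1$. Then $W_fW_{f'}$ is at most $2^I$ times the product of $1+\sigma_z$ over the distinct points involved. That product has mean one, since the inclusion of each point is decided before its sign is read.

A random line contains a given point with probability at most $2/q$. Two independent random lines coincide with probability $2^{1-m_0}/q$. Therefore

$$E_{f,f'}\big[I\,2^{\min\{I,m_0\}}\big]\le2\cdot\frac{2m}q+m2^{m_0}\cdot\frac{2^{1-m_0}}q=\frac{6m}q.\tag{6}$$

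In particular, $E_P(E_fW_f)^2\le1+6m/q$. The mixture $E_fP_f$ is thus within total variation distance $\sqrt{6m/q}$ of $P$.

It remains to compare $P_f$ with planting all of $f$. The two laws can be coupled to agree unless $|Q\cap f|>m_0$. By Cauchy–Schwarz and (6),

$$
\begin{aligned}
E_fE_{P_f}|Q\cap f|
&=\sum_zE_P\Big[\mathbf 1\{z\in Q\}\,E_f\big(\mathbf 1\{z\in f\}W_f\big)\Big]\\
&\le\sqrt{E_P|Q|}\ \sqrt{E_{f,f'}\big[I\,E_P(W_fW_{f'})\big]}\ \le\ m\sqrt{6\delta}.
\end{aligned}
$$

By Markov's inequality, the coupling fails with average probability at most $100\sqrt{6\delta}<1/128$. Also, $\sqrt{6m/q}=\sqrt{3\cdot2^{-m_0}}\le1/128$ for large $m_0$. □

**Proof of Theorem 4.** Put

$$r=\min\{\lfloor d/5\rfloor,\lfloor L/m\rfloor\},\quad \kappa=\Big\lfloor\frac L{rm}\Big\rfloor,\quad L'=rm\kappa,\quad K=\Big\lfloor\frac M{4Lq}\Big\rfloor,\quad\Lambda=12rq.$$

Then $L/2\le L'\le L$ and $rm=\Omega(\min\{L,d\ln M\})$. Since $L\le M^{1/3}$ and $q=O(\sqrt M\ln M)$, the number $K$ tends to infinity with $L$.

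*The ads.* There are $r$ *parts*, each containing $K$ grids. Grid $k$ of part $\tau$ consists of the points $(\tau,i,\Lambda k+j)$ with $i\in[m]$ and $j\in[q]$.

At every grid point, place $\kappa$ paying ads with consecutive indices and one blank ad. Place a wall of $L+1$ ads at every point $(\tau,i,\Lambda(k+1/2))$ with $0\le k\le K$. These ads number at most $2KLq+4KL^2\le3KLq\le M-L$.

*The features.* For $\xi=(a_\tau,c_\tau,\alpha_\tau,\beta_\tau,\gamma_\tau)_{\tau\in[r]}$ with $\gamma_1=0$, define

$$F_\xi(\tau,i,y)=-y^2+2y(a_\tau i+c_\tau)-\alpha_\tau i^2-\beta_\tau i-\gamma_\tau.$$

This is affine in $\xi\in\mathbb R^{5r-1}$. Choose one line $y=a_\tau i+c_\tau$ from one grid in each part, where $c_\tau$ includes the offset $\Lambda k$. Setting $\alpha_\tau=a_\tau^2$, $\beta_\tau=2a_\tau c_\tau$ and $\gamma_\tau=c_\tau^2-c_1^2$ gives

$$F_\xi(\tau,i,y)=c_1^2-(y-a_\tau i-c_\tau)^2.\tag{7}$$

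These finitely many parameters lie in a box whose $a_\tau$-sides are $[0,2^{m_0}]$. Stretch the edges at its lowest corner by the factor $5r$. They span a simplex that contains the box, and on this simplex $0\le a_\tau i\le5rq/2$ for all $i\in[m]$. List its $5r$ vertices as $\xi_1,\dots,\xi_d$, with repetitions if needed.

Give the ads at a point $z$ the features $(C+F_{\xi_j}(z))_{j\in[d]}$, with $C$ large enough to make them all positive. When $\sum_jw_j=1$, their score is $C+F_\xi(z)$ for $\xi=\sum_jw_j\xi_j$. Thus the arms range over exactly this simplex.

Add $L-L'$ blank ads with larger features in every coordinate, which are always displayed. Complete the auction to $M$ ads with blank ads of smaller positive features. A common rescaling puts all features in $(0,1)^d$.

*What an arm can display.* We need three facts.

1. For any choice of one line per part, some arm displays all $L'$ paying ads on those lines at price $1$. Indeed, by (7) these ads tie, and a blank ad with the same score follows them.
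2. Every arm displays at most $L'$ paying ads, and they occupy at most $rm$ points. This holds because the paying ads at a point are consecutive in the ranking.
3. Every arm displays paying ads from at most one grid per part.

For the third fact, fix $\tau$ and $i$. The score is a strictly decreasing function of $|y-a_\tau i-c_\tau|$. A displayed ad of grid $k$ must be at least as close to $a_\tau i+c_\tau$ as both adjacent walls are. This forces

$$|c_\tau-\Lambda k|\le\Lambda/4+5rq/2<\Lambda/2,$$

which determines $k$.

*The prior.* The ranking of the points of one grid is determined by at most $(mq)^2$ linear forms in $(1,a_\tau,c_\tau,\alpha_\tau,\beta_\tau)$. So these rankings have at most $mq(3m^2q^2)^5$ nonempty initial segments. Call the signs of a grid *typical* if every such segment $J$ satisfies

$$\sum_{z\in J}\sigma_z\le(|J|+m)/4.\tag{8}$$

For uniform signs, one segment violates (8) with probability at most $\exp(-(|J|+m)^2/(32|J|))\le e^{-m/8}$. The number of segments is at most a polynomial in $m$ times $2^{11m/100}$. Hence, for large $m$, the signs are typical with probability at least $1-1/128$.

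Draw the signs of each grid independently and uniformly, conditioned on being typical. Independently in each part $\tau$, choose a uniform grid $k_\tau$ and plant a line in it. The paying ads at $z$ have click-through rate $1/2+\varepsilon\sigma_z$. Here $\varepsilon$ is given by Lemma 6, with

$$B=\kappa mT,\qquad n=\lceil1024B/K\rceil.$$

Since $B\ge K$ and $K$ is large, $n\le1025B/K\le B/32$.

By fact 1, $R^*\ge L'/2+\varepsilon L'$. Before planting, facts 2 and 3 and inequality (8) bound the total click-through rate of any displayed set by

$$\kappa\Big(\frac{rm}2+\varepsilon\,\frac{rm+rm}4\Big)=\frac{L'}2+\frac{\varepsilon L'}2.$$

Planting adds at most $2\varepsilon$ for each displayed paying ad on a planted line. Let $H$ be the total number of impressions of such ads. Prices are at most $1$, so the regret averaged over the prior is at least

$$\varepsilon\,(L'T/2-2EH).\tag{9}$$

*The planted lines are rarely displayed.* Count impressions of paying ads one at a time. There are at most $L'T=rB$ in total. Hence at most $r/32$ parts receive more than $32B$ of them.

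Fix a part $\tau$. Let $A_k$ be the event that grid $k$ receives more than $n$ of the first $32B$ impressions in this part. At most $32B/n\le K/32$ of these events can occur together. So, if planting is omitted in part $\tau$, their average probability is at most $1/32$.

A test can decide $A_k$ with at most $n$ samples from grid $k$, by simulating the algorithm and all other grids. By Lemma 6, planting in grid $k$ changes its probability by at most $1/64+2/128=1/32$. The last term accounts for the conditioning on typical signs. Therefore $P(A_{k_\tau})\le1/16$.

Part $\tau$ always contributes at most $B$ to $H$. It contributes at most $n$ unless $A_{k_\tau}$ occurs or the part receives more than $32B$ impressions. Thus

$$EH\le rn+rB/16+rB/32\le rB/8=L'T/8.$$

By (9), the average regret is at least $\varepsilon L'T/4$.

Finally, $K=\Omega(M/(Lq))$ and $T\ge M$ give $n_1=O(\kappa LT/M)$. So $\varepsilon=\Omega(\sqrt{M/(\kappa LT)})$, and the regret is

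$$\Omega\big(\sqrt{MTL/\kappa}\big)=\Omega(\sqrt{MT\,rm})=\Omega\big(\sqrt{MT\min\{L,d\ln M\}}\big).$$

We used only that prices are at most $1$ and equal $1$ for the paying ads in fact 1. The proof therefore also applies to a payment of $1$ per click. □

## 5. Conclusion and future work

For linear quality scores, fixed bids and independent clicks with one rate per ad, we determined the worst-case minimax regret when $M\ge\max\{2,L^3\}$ and $T\ge ML^2$. The $T^{2/3}$ guarantee of [1] improves to $\sqrt T$, and Theorem 1 gives the optimal dependence on the numbers of ads, slots and features.

Three questions remain. First, for $d\le4$ our sharp lower bounds use features of both signs, and positive features may allow smaller regret. Second, the upper bounds hold for all $M>L$, but we have matched them only for $M\ge L^3$. Third, our algorithms optimize over sets of price vectors, and we have not studied which rates are attainable in time polynomial in $d$.
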